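# Unstable selection, fast prediction: the bagged Lasso in Gaussian latent variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bratsberg, Thoresen and Goeman argued that, under a joint latent variable model, the Lasso estimates poorly but predicts better as predictors are added. We determine how large this benefit becomes when Lasso fits are averaged over resamples. We study the Gaussian version of their model, with a fixed number of pervasive factors, bounded loadings, any error covariance with eigenvalues bounded away from zero and infinity, and $2n\le p\le n^D$ predictors. Up to logarithmic factors and an additive term $1/n$, the average of $B$ bootstrap Lasso fits has expected prediction error at least
$$\frac1{B\sqrt n}+\frac1{(np)^{1/3}}$$
for every non-random penalty, both in sample and out of sample. If each predictor has many others with similar loadings and error variance, a penalty of the usual order attains this bound. Bagging then improves the rate from $n^{-1/2}$ to as fast as $1/n$, which is reached at $p\approx n^2$, while the relative estimation error still diverges. We obtain the corresponding rate for subsampling any fixed fraction of the observations.

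**Keywords:** bagging; latent variable models; lower bounds; hypercontractivity; high-dimensional omics.

## 1 Introduction

Gene signatures are hard to reproduce. A single data set can support several very different lists of genes that predict an outcome about equally well (Ein-Dor et al. 2005). Bratsberg et al. (2025) explain this with a model in which a few latent variables drive both the outcome and the measured predictors. The regression vector is then dense, so the Lasso (Tibshirani 1996) cannot recover it. Its $\ell_1$-norm is bounded, however, so the Lasso can still predict. They state a prediction bound that decreases with the number of predictors $p$ and is proportional to $1/n$, where $n$ is the sample size.

If many different sparse rules predict equally well, their average may predict much better than any one of them. This paper determines how much better.

### 1.1 What is known

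Dense methods, such as principal component regression and minimum-norm interpolation, are known to benefit from many predictors under factor models (Bing et al. 2021; Bunea et al. 2022). For the Lasso, a bounded $\ell_1$-norm gives the slow rate $\sqrt{\log(p)/n}$. On specially constructed designs, no choice of penalty improves on $n^{-1/2}$ (Dalalyan et al. 2017; Zhang et al. 2017).

Averaging over resamples, or bagging, is a standard remedy for instability (Breiman 1996; Bühlmann and Yu 2002). Resampled Lasso fits have often been studied as tools for variable selection (Bach 2008; Meinshausen and Bühlmann 2010; Wang et al. 2011). The closest work on prediction is Koriyama et al. (2024). They derive the limiting risk of subsampled Lasso ensembles for isotropic Gaussian predictors with $p/n$ converging to a constant, and find that an ensemble can beat the optimally tuned Lasso. The risks in that regime are of constant order, so the gain is a constant factor.

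### 1.2 A change of rate

Under the latent variable model, the gain is a power of $n$. Consider Gaussian data with bounded loadings and $2n\le p\le n^D$. Average infinitely many Lasso fits, each computed on a fraction $\rho$ of the observations. Up to logarithmic factors and an additive $1/n$, the expected prediction error is at least
$$\frac1{\sqrt n}\Big(\frac{\sqrt n}{p}\Big)^{(1-\rho)/(1+\rho)}$$
for every non-random penalty. The bootstrap behaves like $\rho=1/2$. The bound is attained when no predictor is isolated in its loadings and error variance.

Both results allow every error covariance admitted by Bratsberg et al. (2025). The errors need not be independent, and their covariance need not be sparse or banded.

### 1.3 Illustrative example

Let $y=f+\epsilon$ and $x_j=f+e_j$, with $f,\epsilon,e_1,\dots,e_p$ independent and standard normal. The following heuristic explains the exponent; the proofs do not rely on it.

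All predictors are equally informative, so the Lasso selects those whose errors happen to correlate most with $\epsilon$. It keeps about $\sqrt n$ of them, each with weight about $n^{-1/2}$. Their errors contribute $n^{-1/2}$ to the prediction error.

A given predictor is thus selected with probability $q\approx\sqrt n/p$. Its chance correlations with $\epsilon$ in two resamples are Gaussian with correlation $\rho$, so it is selected twice with probability about $q^{2/(1+\rho)}$. Only shared selections survive averaging, and they contribute $pq^{2/(1+\rho)}/n$. Table 1 lists the resulting rates.

| | $p=2n$ | $p=n^{3/2}$ | $p=n^2$ | $p=n^3$ |
|---|---|---|---|---|
| Single Lasso | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Subsamples of size $2n/3$ | $n^{-3/5}$ | $n^{-7/10}$ | $n^{-4/5}$ | $n^{-1}$ |
| Bootstrap | $n^{-2/3}$ | $n^{-5/6}$ | $n^{-1}$ | $n^{-1}$ |

*Table 1: Expected prediction error plus $1/n$, up to logarithmic factors, at the best non-random penalty and with infinitely many resamples. The entries follow from Theorems 1 and 2.*

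### 1.4 Outline of the paper

Section 2 gives the model and assumptions. Section 3 states the lower bound, the matching upper bound, and their consequences for sparsity and estimation. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Joint latent variable model

We observe $n$ independent copies of
$$y=\beta^Tf+\epsilon,\qquad x=A^Tf+e,$$
where $f\sim N(0,I_m)$, $\epsilon\sim N(0,\sigma^2)$ and $e\sim N(0,\Psi)$ are independent. The loading matrix $A$ has columns $a_1,\dots,a_p\in\mathbb R^m$. Throughout, $m$, $\beta\ne0$ and $\sigma>0$ are fixed, and $2n\le p\le n^D$ for a fixed $D$. We use the following conditions.

- **A.1** The eigenvalues of $\Psi$ lie in a fixed interval $[k,K]\subset(0,\infty)$.
- **A.2** The matrix $AA^T/p$ converges to a positive definite limit.
- **A.3** The norms $\|a_j\|_2$ are bounded uniformly in $j$ and $p$.
- **A.4** There is a constant $\kappa$ such that, for large $p$ and every $j$, at least $p/(\log p)^\kappa$ indices $l$ satisfy $\|a_l-a_j\|_2+|\Psi_{ll}-\Psi_{jj}|\le1/\log p$.

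Conditions A.1 and A.2 are those of Bratsberg et al. (2025). Condition A.3 prevents a single predictor from measuring a factor almost without error.

Condition A.4 is not needed for the lower bound, and it does not involve the off-diagonal entries of $\Psi$. By a Chernoff bound, it holds almost surely if the pairs $(a_j,\Psi_{jj})$ are drawn independently from a finite mixture of uniform distributions on possibly degenerate boxes. In particular, many loadings may be exactly zero.

Write $\Sigma=A^TA+\Psi$ and $\gamma_0=\Sigma^{-1}A^T\beta$, so that $\mathbb E[y\mid x]=\gamma_0^Tx$. With $X$ the $n\times p$ design matrix, the in-sample and out-of-sample prediction errors are
$$\mathrm{MSE}(\gamma)=\frac1n\|X(\gamma-\gamma_0)\|_2^2,\qquad \mathrm{PE}(\gamma)=(\gamma-\gamma_0)^T\Sigma(\gamma-\gamma_0).$$

## 3 Bagged Lasso prediction under the joint latent variable model

A resample is described by weights $W_1,\dots,W_n$ that are independent of the data. We consider two schemes.

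- **Bootstrap.** $W_i$ counts the appearances of observation $i$ in $n$ draws with replacement. We set $\rho=1/2$.
- **Subsampling.** For a fixed $\rho\in(0,1]$, $W_i=n/\lceil\rho n\rceil$ on a uniformly chosen set of $\lceil\rho n\rceil$ observations, and $W_i=0$ elsewhere.

The Lasso on one resample is
$$\hat\gamma^W=\arg\min_\gamma\Big\{\frac1n\sum_{i=1}^nW_i(y_i-x_i^T\gamma)^2+\lambda\|\gamma\|_1\Big\}.$$
The bagged Lasso $\bar\gamma_B$ averages these fits over $B$ independent resamples, and $\bar\gamma_\infty$ is the expectation of $\hat\gamma^W$ given the data. Taking $\rho=1$ gives the ordinary Lasso. Define
$$\theta=\frac{1-\rho}{1+\rho},\qquad T=\frac1{\sqrt n}\Big(\frac{\sqrt n}p\Big)^\theta,\qquad r_B=\frac1{B\sqrt n}+T+\frac1n .$$
For the bootstrap, $T=(np)^{-1/3}$. Constants below may depend on the fixed quantities of Section 2 and on $\rho$, but not on $n$, $p$ or $B$.

**Theorem 1.** *Assume A.1–A.3. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, every non-random $\lambda>0$ and every $B\in\{1,2,\dots,\infty\}$,*
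$$\min\big\{\mathbb E\,\mathrm{PE}(\bar\gamma_B),\ \mathbb E\,\mathrm{MSE}(\bar\gamma_B)\big\}+\frac1n\ \ge\ \frac{r_B}{(\log n)^C}.$$

The penalty may depend on all the unknown parameters. It may also be so small that each fit nearly interpolates its resample.

**Theorem 2.** *Assume A.1–A.4, and let $\lambda=c_\lambda\sigma\sqrt{\log(p)/n}$ for a fixed $c_\lambda\ge\sqrt{8K/\rho}$. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and every $B\in\{1,2,\dots,\infty\}$,*
$$\max\big\{\mathbb E\,\mathrm{PE}(\bar\gamma_B),\ \mathbb E\,\mathrm{MSE}(\bar\gamma_B)\big\}\ \le\ (\log n)^C\,r_B .$$

**Remark 1.** Under A.1–A.4, and ignoring logarithmic factors, the rate $1/n$ is attainable if and only if
$$B\ge\sqrt n\qquad\text{and}\qquad p^{1-\rho}\ge n.$$
This is the rate of least squares with the factors observed.

**Remark 2.** For $\rho=1$, Theorem 1 bounds the in-sample error of the ordinary Lasso below by $n^{-1/2}$, up to logarithms. The constants in Theorem 1 of Bratsberg et al. (2025) therefore cannot be independent of $n$: taking $t=\log n$ there would give $1/n$, up to logarithms. Under A.1–A.4, that rate does hold for the bootstrap average once $p\ge n^2$ and $B\ge\sqrt n$.

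**Remark 3.** The exponents do not depend on $\Psi$. This is in line with the simulations of Bratsberg et al. (2025), where the error structure had little effect on a single Lasso for large $p$.

The gain in prediction does not come from recovering $\gamma_0$.

**Proposition 1.** *Under the conditions of Theorem 2, the expected number of non-zero entries of $\bar\gamma_B$ is at most $(\log n)^CB\sqrt n$, and*
$$\frac{\mathbb E\|\bar\gamma_B-\gamma_0\|_2^2}{\|\gamma_0\|_2^2}\ \ge\ \frac1{(\log n)^C}\Big(\frac p{\sqrt n}\Big)^{1-\theta}.$$

For example, take the bootstrap with $p=n^2$ and $B=\lceil\sqrt n\rceil$. Up to logarithmic factors, the rule uses at most $n$ of the $n^2$ predictors and has prediction error at most $1/n$. Yet its squared estimation error is at least $n$ times that of the zero vector.

Bagging also uses its variables efficiently. By A.3, any vector $\gamma$ satisfies either $\|A\gamma\|_2\le\|\beta\|_2/2$ or $\|\gamma\|_1\ge c$. By (1) in the Appendix, a rule with $d\ge1$ non-zero entries therefore has $\mathrm{PE}\ge c/d-C/p$. For $B\le\min\{\sqrt n,(p/\sqrt n)^\theta\}$, the rule in Theorem 2 meets this limit up to logarithms, with $d\approx B\sqrt n$.

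## 4 Discussion

Under the latent variable model, the instability that makes a Lasso signature hard to interpret also makes averaging effective. Different resamples find the same factors through different predictors, so their measurement errors largely cancel. Additional predictors help by reducing the overlap between the selected sets.

The results are asymptotic and we have not tracked the logarithmic factors, so they do not quantify the gain at a particular sample size. The lower bound does not cover penalties chosen from the data. The proofs also use Gaussian tails in an essential way, and the exponent $\theta$ may differ under other error distributions.

## References

Bach, F. (2008). Bolasso: model consistent Lasso estimation through the bootstrap. *ICML*.

Bellec, P. C. and A. K. Kuchibhotla (2019). First order expansion of convex regularized estimators. *NeurIPS*.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

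Bing, X., F. Bunea, S. Strimas-Mackey and M. Wegkamp (2021). Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. *JMLR* 22.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Bratsberg, A., M. Thoresen and J. J. Goeman (2025). Bad estimation, good prediction: the Lasso in dense regimes. arXiv:2502.07959.

Breiman, L. (1996). Bagging predictors. *Machine Learning* 24.

Bühlmann, P. and B. Yu (2002). Analyzing bagging. *Ann. Statist.* 30.

Bunea, F., S. Strimas-Mackey and M. Wegkamp (2022). Interpolating predictors in high-dimensional factor regression. *JMLR* 23.

Chapman, D. G. and H. Robbins (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Dalalyan, A. S., M. Hebiri and J. Lederer (2017). On the prediction performance of the Lasso. *Bernoulli* 23.

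Ein-Dor, L., I. Kela, G. Getz, D. Givol and E. Domany (2005). Outcome signature genes in breast cancer: is there a unique set? *Bioinformatics* 21.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik* 64.

Koriyama, T., P. Patil, J.-H. Du, K. Tan and P. C. Bellec (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

Meinshausen, N. and P. Bühlmann (2010). Stability selection. *JRSS B* 72.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Raskutti, G., M. J. Wainwright and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *JRSS B* 58.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Statist.* 7.

Tibshirani, R. J. and J. Taylor (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40.

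Wang, S., B. Nan, S. Rosset and J. Zhu (2011). Random lasso. *Ann. Appl. Statist.* 5.

Zhang, Y., M. J. Wainwright and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11.

## Appendix: Proofs for Section 3

### Notation and standard facts

Let $L=\log n$, with $n$ large. The letters $c,C$ denote positive constants. We write $a\lesssim b$ for $a\le L^Cb$, and $a=\tilde O(b)$ for $|a|\lesssim b$. A quantity is *negligible* if it is smaller than every power of $1/n$, uniformly in $\lambda$ and in any coordinate index. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. Put
$$\tau=\lambda/2,\qquad s=\frac{\sigma}{\sqrt{\rho n}},\qquad \sigma_j=s\sqrt{\Psi_{jj}},\qquad \delta=\frac1{L\sqrt n}.$$
Coordinatewise soft thresholding at level $t$ is denoted by $\mathrm{soft}(\cdot,t)$.

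From now on $y$ and $\epsilon$ are $n$-vectors, with $y=F\beta+\epsilon$ and $X=FA+E$. The matrix $Z=[F,E]$ has independent $N(0,\Omega)$ rows, where $\Omega=\mathrm{diag}(I_m,\Psi)$. Define
$$z(\gamma)=(A\gamma-\beta,\gamma),\qquad d(\gamma)=Zz(\gamma)=X\gamma-F\beta,\qquad R(\gamma)=z(\gamma)^T\Omega z(\gamma).$$
The vector $\gamma_0$ minimizes $R$. Comparing it with $A^T(AA^T)^{-1}\beta$ gives
$$R(\gamma)=\mathrm{PE}(\gamma)+R(\gamma_0),\qquad k\|\gamma_0\|_2^2\le R(\gamma_0)\le C/p,\qquad \|\gamma_0\|_1\le C.\tag{1}$$
Since the fits are independent given the data,
$$\mathbb ER(\bar\gamma_B)=B^{-1}\mathbb ER(\hat\gamma^W)+(1-B^{-1})\,\mathbb ER(\bar\gamma_\infty).\tag{2}$$

For one resample, regard $W$ as a diagonal matrix. Let $I=\{i:W_i>0\}$, and note that $W_i\ge1$ on $I$. Write $\langle u,v\rangle_W=u^TWv/n$, with seminorm $\|\cdot\|_W$, and set
$$\hat\Omega=\frac{Z^TWZ}n,\qquad h=\frac{Z^TW\epsilon}n,\qquad o=\frac{W\epsilon}{\|W\epsilon\|_2},\qquad \xi=Z^To,\qquad g=sE^To .$$
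Then $\xi\sim N(0,\Omega)$ and $g\sim N(0,s^2\Psi)$ are independent of $(W,\epsilon)$.

The fit $\hat\gamma=\hat\gamma^W$ has support $\hat S$ and $\ell_1$-norm $\ell$. We write
$$\hat z=z(\hat\gamma),\qquad\hat d=d(\hat\gamma),\qquad r=\epsilon-\hat d,\qquad w=F^TWr/n,\qquad \chi=X^TWr/n.$$
The optimality condition is $\chi\in\tau\,\partial\|\hat\gamma\|_1$.

We use three published facts.

1. **Gaussian concentration** (Boucheron et al. 2013). An $a$-Lipschitz function $\phi$ of a standard Gaussian vector has variance at most $a^2$, and $P(\phi-\mathbb E\phi\ge t)\le e^{-t^2/(2a^2)}$ for $t\ge0$.
2. **Hypercontractivity** (Nelson 1973). If $\xi,\xi'\sim N(0,\Omega)$ are jointly Gaussian with cross-covariance $\varrho\Omega$, where $0\le\varrho\le1$, then $P(\xi\in U,\xi'\in U)\le P(\xi\in U)^{2/(1+\varrho)}$ for every measurable $U$.
3. **Lasso geometry** (Tibshirani and Taylor 2012; Tibshirani 2013). For columns in general position, the solution is unique and the selected columns are linearly independent. The fitted vector and the residual are monotone, 1-Lipschitz, piecewise affine functions of the response. Almost everywhere, the derivative of the fitted vector is the projection onto the selected columns. For the weighted Lasso, this holds on the rows $I$ with inner product $\langle\cdot,\cdot\rangle_W$.

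For $Y\sim N(0,1)$ and $b\ge0$, elementary tail estimates give
$$\mathbb E\,\mathrm{soft}(Y,b)^2\le e^{-b^2/2},\qquad \mathbb E(Y-b-C/L)_+^2\ge cL^{-5/2}e^{-b^2/2}\ \text{ if }b\le C\sqrt L.\tag{3}$$

Comparison with the minimum-norm interpolator of the full data gives $\ell\le\sqrt p\,\|y\|_2/\sigma_{\min}(X)$ for every $\lambda$. Since $p\ge2n$, each fixed moment of this bound is at most polynomial in $n$. Events of negligible probability therefore contribute negligibly to the expectations below.

### Preliminary lemmas

**Lemma 1.** *Let $W'$ be an independent copy of $W$. The following hold w.o.p.*

*(a) $\max_iW_i\le L$, $\sum_iW_i^2\le Cn$ and $|I|\ge cn$. The averages over $i$ of $\epsilon_i^2$, $W_i\epsilon_i^2$, $W_iW_i'\epsilon_i^2$ and $\rho W_i^2\epsilon_i^2$ all equal $\sigma^2+\tilde O(n^{-1/2})$.*

*(b) All entries of $\hat\Omega-\Omega$, $h$ and $Z_I^T\epsilon_I/n$ are at most $L/\sqrt n$ in absolute value. Also $\|h-s\xi\|_\infty\lesssim1/n$, $\|y\|_W\le C$ and $\|d(\gamma_0)\|_W^2\le C/p$.*

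*(c) For all $z\in\mathbb R^{m+p}$,*
$$c\|z\|_2^2-CL\|z\|_1^2/n\ \le\ \|Zz\|_W^2\ \le\ CL^2\big(\|z\|_2^2+\|z\|_1^2/n\big).$$
*In particular, $\|Zz\|_W\ge c\|z\|_2$ if $z$ has at most $3n/L^2$ non-zero entries.*

*Proof.* The weights are independent Poisson or rescaled Bernoulli variables, conditioned on their sum being $n$. That event has probability at least $c/\sqrt n$, so (a) follows from truncation and Hoeffding's inequality. Part (b) follows from (a), Bernstein's inequality given $W$, and a union bound.

Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-c|I|}$, all $z$ satisfy
$$\frac{\|Z_Iz\|_2}{\sqrt{|I|}}\ge\frac14\|\Omega^{1/2}z\|_2-9\max_j\Omega_{jj}^{1/2}\sqrt{\frac{\log(m+p)}{|I|}}\,\|z\|_1.$$
This gives the lower bound in (c). By a union bound, every $n$-column submatrix of $Z$ has operator norm at most $C\sqrt{nL}$. Splitting $z$ into blocks of $n$ entries in decreasing order of magnitude, and using $W_i\le L$, gives the upper bound. ∎

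The case $\rho=1$ of Lemma 1 gives the same bounds for unit weights.

**Lemma 2.** *For every $\lambda>0$, we have $\mathbb E[\epsilon^T\hat d]=\sigma^2\mathbb E|\hat S|$. Moreover, w.o.p., $|\hat S|\lesssim\sqrt n(1+\ell)$ and $R(\hat\gamma)\gtrsim n^{-1/2}$.*

*Proof.* The identity is Stein's formula combined with fact 3. Bellec and Zhang (2021) study its fluctuations; here we need an exponential bound.

Condition on $(Z,W)$ and keep only the rows $I$. Let $\hat y=X\hat\gamma$. For $t>0$, the map $y\mapsto y+t\hat y$ is injective and has Jacobian $(1+t)^{|\hat S|}$. Changing variables in the Gaussian density gives
$$\mathbb E\exp\Big\{|\hat S|\log(1+t)-\frac{t\,\epsilon^T\hat y}{\sigma^2}-\frac{t^2\|\hat y\|_2^2}{2\sigma^2}\Big\}\le1.\tag{4}$$
The exponent is therefore at most $L^2$ w.o.p. On the rows $I$ we have $\|\hat y\|_2^2\le n\|y\|_W^2\le Cn$ and $|\epsilon^T\hat y|\lesssim\sqrt n\,\ell$. Taking $t=n^{-1/2}$ bounds $|\hat S|$.

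If $\ell$ is below a small constant, then $R(\hat\gamma)\ge\|\beta\|_2^2/4$ by A.3. Otherwise $R(\hat\gamma)\ge k\ell^2/|\hat S|\gtrsim n^{-1/2}$. ∎

We classify penalties by
$$M=\sum_j\exp\{-\tau^2/(2\sigma_j^2)\},$$
which roughly counts the coordinates of $g$ exceeding $\tau$.

**Lemma 3.** *There is a constant $C_1$ such that, if $M\le n/L^{C_1}$, then w.o.p.*
$$\ell\lesssim1+M/\sqrt n,\qquad R(\hat\gamma)+\|\hat d\|_W^2\lesssim\tau+M/n.$$

*Proof.* The fit minimizes $H(\gamma)=\|d(\gamma)\|_W^2-2h^Tz(\gamma)+2\tau\|\gamma\|_1$. For any penalty, (1) and Lemma 1(b) give
$$H(\hat\gamma)\le H(\gamma_0)\le C\tau+CL/\sqrt n.\tag{5}$$
The assumption implies $M\le p/2$, so $\tau\ge c/\sqrt n$ and $H(\gamma_0)\le CL\tau$.

Let $\tau'=(1-1/L)\tau$ and $a=(1-1/L)^2$. By (3) and Hölder's inequality,
$$\mathbb E\|\mathrm{soft}(g,\tau')\|_2^2\le Cp^{1-a}M^a/n\le C(1+M)/n.$$
Gaussian concentration and Lemma 1(b) now show that, w.o.p., for all $\gamma$,
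$$h^Tz(\gamma)\le\Big(1-\frac1{2L}\Big)\tau\|\gamma\|_1+L^C\sqrt{\frac{1+M}n}\,\|z(\gamma)\|_2 .$$
Combining this with Lemma 1(c) gives
$$H(\gamma)\ge\frac\tau L\|\gamma\|_1-\frac{CL}n\|\gamma\|_1^2-L^C\,\frac{1+M}n.$$
Consider the sphere $\|\gamma\|_1=L^{C'}(1+M/\sqrt n)$. If we choose $C'$ large and then $C_1$ large, the right side exceeds $H(\gamma_0)$ on this sphere. By convexity, $\hat\gamma$ lies inside it.

Then (5) gives $\|\hat d\|_W^2\lesssim\tau+(1+\ell)/\sqrt n\lesssim\tau+M/n$, and Lemma 1(c) gives the same bound for $R(\hat\gamma)$. ∎

For $u\in\mathbb R^m$, define
$$b_j^\pm(u)=\frac{(\tau\mp a_j^Tu)_+}{\sigma_j},\qquad Q(u)=\mathbb E\|\mathrm{soft}(g+A^Tu,\tau+\delta)\|_2^2 .$$
The function $Q$ is convex and even, so it is smallest at zero. By (3),
$$\sum_{j,\pm}e^{-b_j^\pm(u)^2/2}\lesssim1+nQ(u),\tag{6}$$
because the terms with $b_j^\pm(u)>\sqrt{2\log p}$ sum to at most 2.

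**Lemma 4.** *Let $\Delta=g+A^Tw-\chi$. For every $\lambda>0$, the following hold w.o.p.*

*(a) $Q(u)^{1/2}\le\|\mathrm{soft}(g+A^Tu,\tau+\delta)\|_2+CL/\sqrt n$ for all $\|u\|_2\le n$.*

*(b) $\|\Delta_J\|_2\le CL\|\hat d\|_W+\tilde O(n^{-1/2})$ for all index sets with $|J|\le n$.*

*(c) If $\|\hat d\|_W\le L^{-3}$, then $Q(w)\lesssim\|\hat d\|_W^2+1/n$.*

*(d) $\min(M,n)\lesssim|\hat S|+\sqrt n$.*

*Proof.* For fixed $u$, part (a) is Gaussian concentration. Both sides are $C\sqrt p$-Lipschitz in $u$, so a net of polynomial size makes the bound uniform.

The vector $\Delta$ equals $E^TW\hat d/n$ up to entries of size $\tilde O(1/n)$. Thus (b) follows from the upper bound in Lemma 1(c) by duality.

Under the condition in (c), the bound in (b) is less than $\delta\sqrt n$. Hence fewer than $n$ entries of $\Delta$ exceed $\delta$ in absolute value. Since $\|\chi\|_\infty\le\tau$,
$$\|\mathrm{soft}(g+A^Tw,\tau+\delta)\|_2\le\|\mathrm{soft}(\Delta,\delta)\|_2\le\max_{|J|\le n}\|\Delta_J\|_2.$$
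Now apply (a), noting that $\|w\|_2\le C\|y\|_W\le C$.

For (d), we may assume $M\ge1$ and $|\hat S|\le n/L^2$. Then $\tau\lesssim n^{-1/2}$ and $\|\hat z\|_1\le C(m+|\hat S|)^{1/2}\|\hat d\|_W$. Substituting into (5) gives $n\|\hat d\|_W^2\lesssim|\hat S|+\sqrt n$. It remains to note that $\min(M,n)\lesssim1+n\|\hat d\|_W^2$. This is immediate if $\|\hat d\|_W>L^{-3}$. Otherwise it follows from (6) at $u=0$, the inequality $Q(0)\le Q(w)$, and (c). ∎

### Proof of Theorem 1

Write $\bar\gamma=\bar\gamma_\infty$ and $\mu=\mathbb E\hat\gamma$. By Jensen's inequality, $R(\mu)\le\mathbb ER(\bar\gamma)\le\mathbb ER(\bar\gamma_B)$. In view of (1), (2) and Lemma 2, the claim for PE follows from
$$\mathbb ER(\bar\gamma)+1/n\gtrsim T.\tag{7}$$
We prove (7) in three ranges of the penalty, with $C_2\ge C_1$ a large constant.

#### Large penalties: $\tau\ge n^{-1/4}$

Here $M\le1$, so $\ell\lesssim1$ w.o.p. The optimality condition and Lemma 1(b) give
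$$\tau\ell=(A\hat\gamma,\hat\gamma)^T(h-\hat\Omega\hat z)=-R(\hat\gamma)+\beta^T(\beta-A\hat\gamma)+\tilde O(n^{-1/2}).$$
If $\|\beta-A\mu\|_2<\|\beta\|_2/2$, then $\mathbb E\ell\ge c$, and taking expectations gives $\|\beta-A\mu\|_2\ge cn^{-1/4}$. In either case $R(\mu)\ge cn^{-1/2}\ge cT$.

#### Intermediate penalties: $\tau<n^{-1/4}$ and $M\le n/L^{C_2}$

Let $\mathcal G$ be the event that the bounds of Lemma 1 for $W$ hold and
$$\|\hat d\|_W+\|\hat z\|_2\le L^{-3},\qquad|\hat S|\le n/L^2.$$
For large $C_2$, Lemmas 2 and 3 show that $\mathcal G$ holds w.o.p. Put $V=\mathbb E\|\hat d\|_W^2$. Lemmas 1(c) and 2 give $V\gtrsim n^{-1/2}$ and $\mathbb E\|\hat z\|_2^2\le CV$.

**Step 1: many selected predictors have unusually large scores $g_j$.** Let $\bar\chi=\mathbb E\chi$. Since $\tau\ell=\hat\gamma^T\chi$,
$$\tau\mathbb E\ell-\mu^T\bar\chi=\mathbb E\langle\hat d-d(\mu),\epsilon-\hat d\rangle_W\le\mathbb E[h^T\hat z]-V+\sqrt{R(\mu)V}.$$
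If $R(\mu)\ge V/16$, then $R(\mu)\gtrsim n^{-1/2}$ and (7) holds. Assume otherwise. Lemma 1(b) and $\ell\le\sqrt n\|\hat\gamma\|_2$ give $\mathbb E|h^T\hat z-g^T\hat\gamma|\lesssim\sqrt{V/n}$, so this expectation is below $V/4$ for large $n$. Hence
$$V/2\le\mathbb E\sum_j\big\{(g_j+\bar\chi_j)\hat\gamma_j-\tau|\hat\gamma_j|\big\}.\tag{8}$$
Define
$$\bar b_j^\pm=\frac{\tau\mp\bar\chi_j}{\sigma_j}\ge0,\qquad q_j^\pm=e^{-(\bar b_j^\pm)^2/2},\qquad U_j^\pm=\{\pm\hat\gamma_j>0,\ \pm g_j\ge\sigma_j\bar b_j^\pm\},$$
and let $\pi_j^\pm=P(U_j^\pm)\le q_j^\pm$. We claim that
$$\sum_{j,\pm}\pi_j^\pm\gtrsim nV,\qquad\sum_{j,\pm}q_j^\pm\lesssim nV.\tag{9}$$

The $j$th term in (8) is non-positive outside $U_j^+\cup U_j^-$, and it is always at most $|g_j\hat\gamma_j|$. Since $\|g\|_\infty\lesssim n^{-1/2}$ w.o.p., the Cauchy–Schwarz inequality gives the first bound in (9).

For the second, let $\bar w=\mathbb Ew$. By convexity and Lemma 4(c), $Q(\bar w)\le\mathbb EQ(w)\lesssim V$. Also $A^T\bar w-\bar\chi=\mathbb E\Delta$. By Lemma 4(b), any $n$ entries of this vector have norm at most $CL\sqrt V<\delta\sqrt n$. Thus only $\tilde O(nV)$ of its entries exceed $\delta$ in absolute value. For the other indices, $|\bar b_j^\pm-b_j^\pm(\bar w)|\le C/L$, and so $q_j^\pm\le Ce^{-b_j^\pm(\bar w)^2/2}+1/p$. Applying (6) at $\bar w$ completes the proof of (9).

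The pairs $(j,\pm)$ with $q_j^\pm<1/p$ contribute at most 2 to either sum, and we discard them. The next two steps show that every remaining pair satisfies, up to a negligible term,
$$n\,\mathbb E\bar\gamma_j^2\gtrsim(\pi_j^\pm)^2(q_j^\pm)^{-(1-\theta)}.\tag{10}$$
The argument is a change of measure in the manner of Chapman and Robbins (1951). We treat the plus sign; the minus sign follows by changing the sign of column $j$. Put
$$\hat\epsilon=\epsilon/\|\epsilon\|_2,\qquad\Gamma=E^T\hat\epsilon\sim N(0,\Psi),\qquad G=\Gamma_j/\sqrt{\Psi_{jj}},\qquad U=\{\chi_j\ge\tau-\sigma\delta/4\}.$$

**Step 2: moving one column towards the noise increases its coefficient.** Let $\hat\gamma'$ be the fit after replacing the column $X_j$ by $X_j'=X_j+\hat\epsilon/L$. We show that on $\mathcal G$,
$$\hat\gamma_j'-\hat\gamma_j\ge c\,\delta\,1_U.\tag{11}$$
Let $r_{-j}(\cdot)$ be the residual map of the weighted Lasso without column $j$, and set $\varphi(a)=\langle X_j',r_{-j}(y-aX_j')\rangle_W$. By fact 3, $\varphi$ is non-increasing and $C$-Lipschitz. Optimality gives $\varphi(\hat\gamma_j')\in\tau\partial|\hat\gamma_j'|$ and $r=r_{-j}(y-\hat\gamma_jX_j)$. Therefore
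$$\varphi(\hat\gamma_j)-\chi_j\ge\frac1L\Big\{\langle\hat\epsilon,\epsilon\rangle_W-\|\hat\epsilon\|_W\big(\|\hat d\|_W+C|\hat\gamma_j|\big)\Big\}\ge\frac{\sigma\delta}2 .$$
If $\hat\gamma_j'<\hat\gamma_j$, we would have $\varphi(\hat\gamma_j')>\chi_j$, contradicting the monotonicity of $\partial|\cdot|$. So $\hat\gamma_j'\ge\hat\gamma_j$. Moreover,
$$\tau\ge\varphi(\hat\gamma_j')\ge\chi_j+\sigma\delta/2-C(\hat\gamma_j'-\hat\gamma_j),$$
which proves (11).

The shifted data have likelihood ratio $\Lambda=\exp\{(\Psi^{-1}\Gamma)_j/L-(\Psi^{-1})_{jj}/(2L^2)\}$. Neither $\Lambda$ nor $G$ depends on $W$. For $0\le t\le C\sqrt L$, we can thus average over $W$ and apply Cauchy–Schwarz:
$$\mathbb E\big[(\hat\gamma_j'-\hat\gamma_j)e^{tG}\big]=\mathbb E\Big[\bar\gamma_je^{tG}\Big(\Lambda e^{-t/(L\sqrt{\Psi_{jj}})}-1\Big)\Big]\le Ce^{t^2}(\mathbb E\bar\gamma_j^2)^{1/2}.$$
With (11), this gives, up to a negligible term,
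$$\mathbb E[1_Ue^{tG}]\lesssim e^{t^2}(n\,\mathbb E\bar\gamma_j^2)^{1/2}.\tag{12}$$

**Step 3: one fit is insensitive to the part of $G$ not explained by $g_j$.** Write $\hat\epsilon=\alpha o+\zeta$ with $\zeta\perp o$. By Lemma 1(a), $\alpha=\sqrt\rho+\tilde O(n^{-1/2})$ w.o.p. We have
$$G=\alpha g_j/\sigma_j+E_j^T\zeta/\sqrt{\Psi_{jj}}.$$
Given $(W,\epsilon)$, exponential tilting by $t$ times the last term replaces $E$ by $E''=E+\zeta u^T$, where $u=t\Psi_{\cdot j}/\sqrt{\Psi_{jj}}$. This leaves $g$ unchanged. Marking quantities computed from $E''$ by double primes,
$$\mathbb E[1_Ue^{tG}]=\mathbb E\big[1_{U''}\exp\{t\alpha g_j/\sigma_j+t^2(1-\alpha^2)/2\}\big].\tag{13}$$
The likelihood ratio of this shift has second moment at most $e^{t^2}\le n^C$. Hence $\mathcal G''$ also holds w.o.p.

Work on $\mathcal G\cap\mathcal G''$ and let $v=\hat\gamma''-\hat\gamma$. Since $\langle\zeta,\epsilon\rangle_W=0$,
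$$\chi''-\chi=-\frac1nX^TW\big(Xv+\zeta u^T\hat\gamma''\big)-u\,\langle\zeta,\hat d''\rangle_W .$$
Here $\|\zeta\|_W\le\sqrt{L/n}$ and $\|u\|_2\le C\sqrt L$. So $\|\zeta u^T\hat\gamma''\|_W$ and $\|u\|_2|\langle\zeta,\hat d''\rangle_W|$ are both at most $C\delta/L$. Monotonicity of the subdifferential gives
$$0\le v^T(\chi''-\chi)\le-\|Xv\|_W^2+\frac{C\delta}L\big(\|Xv\|_W+\|v\|_2\big).$$
As $v$ has at most $2n/L^2$ non-zero entries, $\|v\|_2\le C\|Xv\|_W$. It follows that $\|Xv\|_W\le C\delta/L$ and $|\chi_j''-\chi_j|\le C\delta/L$.

On $U_j^+$ we have $\chi_j=\tau$, so $U_j^+\cap\mathcal G\cap\mathcal G''\subset U''$. Combining (12) and (13) gives, up to a negligible term,
$$(n\,\mathbb E\bar\gamma_j^2)^{1/2}\gtrsim\pi_j^+\exp\{t\sqrt\rho\,\bar b_j^+-t^2(1+\rho)/2\}.$$
The choice $t=\sqrt\rho\,\bar b_j^+/(1+\rho)$ yields (10), because $1-\theta=2\rho/(1+\rho)$.

**Step 4: summation.** By (9), (10), and the Cauchy–Schwarz and Hölder inequalities,
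$$n\,\mathbb E\|\bar\gamma\|_2^2\gtrsim\frac{(\sum\pi_j^\pm)^2}{\sum(q_j^\pm)^{1-\theta}}\gtrsim\frac{(nV)^2}{p^\theta(nV)^{1-\theta}}=\frac{(nV)^{1+\theta}}{p^\theta}\gtrsim nT.$$
This proves (7) in the intermediate range.

#### Small penalties: $M>n/L^{C_2}$

If $\rho=1$, (7) follows from Lemma 2. We may therefore assume $\rho<1$, and also $T\ge1/n$, which means $p\le n^{1/(1-\rho)}$. Let $\rho'=(2-1/\rho)_+<\rho$. It suffices to prove
$$\mathbb ER(\bar\gamma)\gtrsim(n/p)^{1-\rho'}.\tag{14}$$
Indeed, $\log\{(n/p)^{1-\rho'}/T\}$ is affine in $\log p$ and is non-negative at $p=n$ and at $p=n^{1/(1-\rho)}$.

Lemma 4(d) gives $\mathbb E|\hat S|\gtrsim n$. Put $N(t)=\sum_je^{-t^2/(2\Psi_{jj})}$. For $t\ge0$ we have $\Gamma^T\bar\gamma\le t\|\bar\gamma\|_1+\|\mathrm{soft}(\Gamma,t)\|_2\|\bar\gamma\|_2$. Lemma 2 and (3) then give
$$\sigma^2\mathbb E|\hat S|=\mathbb E[\epsilon^Td(\bar\gamma)]\le t\,\mathbb E[\|\epsilon\|_2\ell]+C\sqrt{n(1+N(t))\,\mathbb ER(\bar\gamma)}.\tag{15}$$
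Taking $t=0$ proves (14) when $\rho\le1/2$, which includes the bootstrap, and also when $p\le nL^5$.

It remains to treat subsampling with $\rho>1/2$ and $p>nL^5$. Choose $t_*$ with $N(t_*)=nL^5$, so that $t_*\le C\sqrt L$. We first show that, w.o.p.,
$$\|X^Tv\|_\infty\ge t_*\|v\|_2\quad\text{for all }v\in\mathbb R^n.\tag{16}$$
This is an inradius bound of the kind introduced by Gluskin (1989). Fix a unit vector $v$ and condition on $F$. Then $X^Tv$ is Gaussian with covariance $\Psi$. The second moment of $\|\mathrm{soft}(X^Tv,t_*+1/n)\|_2$ is smallest when the mean is zero, so it is at least $nL^2$ by (3). By Gaussian concentration, this norm vanishes with probability at most $e^{-cnL^2}$. Take a union bound over an $n^{-2}$-net of the sphere with at most $(3n^2)^n$ points. Since all columns have norm at most $C\sqrt n$, (16) follows.

Suppose $\ell>\|\gamma_0\|_1$. Optimality gives $r_I\ne0$ and $r_I^TX_I\hat\gamma=\|X_I^Tr_I\|_\infty\ell$. Also $\hat d=X(\hat\gamma-\gamma_0)+d(\gamma_0)$, with $\|d(\gamma_0)\|_2\le C$. The gradient of the Euclidean norm is monotone and $\epsilon_I-r_I=\hat d_I$, so (16) gives
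$$\frac{\epsilon_I^T\hat d_I}{\|\epsilon_I\|_2}\ge\frac{r_I^T\hat d_I}{\|r_I\|_2}\ge t_*(\ell-\|\gamma_0\|_1)-C.$$
If instead $\ell\le\|\gamma_0\|_1$, Lemma 1(b) gives $|\epsilon_I^T\hat d_I|\lesssim\sqrt n$. In both cases, w.o.p.,
$$t_*\|\epsilon_I\|_2\,\ell\le\epsilon_I^T\hat d_I+\tilde O(\sqrt n).$$
Given $I$, the noise outside $I$ is independent of $\hat d$. Also $\|\epsilon_I\|_2/\|\epsilon\|_2=\sqrt\rho+\tilde O(n^{-1/2})$ w.o.p. Taking expectations,
$$\sqrt\rho\,t_*\mathbb E[\|\epsilon\|_2\ell]\le\big(1+\tilde O(n^{-1/2})\big)\sigma^2\mathbb E|\hat S|.$$
With $t=\sqrt{\rho'}\,t_*$, the first term on the right of (15) can thus be absorbed on the left. Hölder's inequality gives $N(t)\le p^{1-\rho'}(nL^5)^{\rho'}$, and (14) follows. This completes the proof of (7).

#### The in-sample error

Let $D_B=\mathbb E\|d(\bar\gamma_B)\|_2^2/n+1/n$. By (1), $D_B\le C\{\mathbb E\,\mathrm{MSE}(\bar\gamma_B)+1/n\}$. Lemma 2 gives
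$$\sigma^2\mathbb E|\hat S|=\mathbb E[\epsilon^Td(\bar\gamma_B)]\le\sigma n\sqrt{D_B}.$$
Hence $\min(M,n)^2/n^2\lesssim D_B$ by Lemma 4(d). If $M>n/L^{C_1}$, this gives $D_B\gtrsim1$. Otherwise Lemma 3 gives
$$\mathbb E\|\bar\gamma_B\|_1^2/n\le\mathbb E\ell^2/n\lesssim1/n+M^2/n^2\lesssim D_B.$$
Lemma 1(c) with unit weights then yields $\mathbb ER(\bar\gamma_B)\lesssim D_B$, and the claim for MSE follows from that for PE. ∎

### Proof of Theorem 2

The chosen penalty has $M\le1$. Lemmas 2 and 3 give, w.o.p.,
$$\ell\lesssim1,\qquad|\hat S|\lesssim\sqrt n,\qquad R(\hat\gamma)\lesssim n^{-1/2}.\tag{17}$$
By Lemma 1(c) with unit weights, $\mathbb E\,\mathrm{MSE}(\bar\gamma_B)\lesssim\mathbb ER(\bar\gamma_B)+1/n$. In view of (1) and (2), it suffices to show that $\mathbb ER(\bar\gamma_\infty)\lesssim T+1/n$.

**Step 1: reduction to a function of one Gaussian vector.** Following the idea of Bellec and Kuchibhotla (2019), replace the sample covariance by its expectation:
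$$\tilde\gamma=\arg\min_\gamma\{R(\gamma)-2s\xi^Tz(\gamma)+2\tau\|\gamma\|_1\},\qquad\tilde z=z(\tilde\gamma).$$
This is a Lasso with design $\Omega^{1/2}[A^T,I_p]^T$ and response $\Omega^{1/2}(\beta,0)+s\Omega^{-1/2}\xi$. The proof of Lemma 3 applies with $(\Omega,s\xi)$ in place of $(\hat\Omega,h)$, and (4) applies with noise level $s$. Thus $\tilde\gamma$ also satisfies (17).

Let $\xi^*$ be an independent copy of $\xi$, and put $Z^*=Z+o(\xi^*-\xi)^T$. Then $Z^*$ has the law of $Z$ and is independent of $(W,\epsilon,\xi)$. The entries of $\xi$, $\xi^*$ and $Z^TWo$ are $\tilde O(1)$ w.o.p. So the entries of $Z^{*T}WZ^*/n$ and $\hat\Omega$ differ by $\tilde O(1/n)$. Bernstein's inequality for $Z^*$, given $(W,\xi)$, now gives w.o.p.
$$\|(\hat\Omega-\Omega)\tilde z\|_\infty\lesssim\|\tilde z\|_2/\sqrt n+\|\tilde z\|_1/n\lesssim n^{-3/4}.$$
Let $v=\hat z-\tilde z$. The two optimality conditions and monotonicity of the subdifferential give
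$$v^T\hat\Omega v\le\|v\|_1\big\{\|h-s\xi\|_\infty+\|(\hat\Omega-\Omega)\tilde z\|_\infty\big\}\lesssim n^{-3/4}\|v\|_1.$$
Since $v$ has $\tilde O(\sqrt n)$ non-zero entries, Lemma 1(c) yields, w.o.p.,
$$\|\hat z-\tilde z\|_2\lesssim n^{-1/2}.\tag{18}$$

**Step 2: every predictor faces a high threshold.** Put $\tilde w=sF^To-(A\tilde\gamma-\beta)$ and $\omega=g-\Psi\tilde\gamma$. The optimality condition is $A^T\tilde w+\omega\in\tau\partial\|\tilde\gamma\|_1$. By A.2,
$$c\sqrt p\,\|\tilde w\|_2\le\tau\sqrt p+\|g\|_2+K\|\tilde\gamma\|_2.$$
Hence, w.o.p.,
$$\|\tilde w\|_2\le C\sqrt{L/n},\qquad\|A\tilde\gamma-\beta\|_2\lesssim n^{-1/2}.\tag{19}$$
Optimality also gives $\|\mathrm{soft}(g+A^T\tilde w,\tau)\|_2\le\|\Psi\tilde\gamma\|_2\lesssim n^{-1/4}$. By Lemma 4(a) and (6),
$$\sum_{j,\pm}e^{-b_j^\pm(\tilde w)^2/2}\lesssim\sqrt n.$$
All $b_j^\pm(\tilde w)$ are at most $C\sqrt L$. If $l$ is one of the neighbours of $j$ in A.4, then $|b_l^\pm(\tilde w)-b_j^\pm(\tilde w)|\le C/\sqrt L$. Each term in the sum is therefore within a constant factor of at least $p/(\log p)^\kappa$ terms. So every term is at most
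$$q:=L^C\sqrt n/p$$
for a suitable $C$. With $b=\sqrt{2\log(1/q)}$, it follows that w.o.p., for every $j$, the event $\pm\tilde\gamma_j>0$ implies $\pm\omega_j\ge\sigma_jb$.

**Step 3: correlated errors do not make selection more likely.** The vector $\Omega^{-1/2}(\tilde w,\omega)$ is the residual of the Lasso in Step 1. By fact 3, $\omega_j$ is a $\sigma_j$-Lipschitz function of the standard Gaussian vector $\Omega^{-1/2}\xi$. Its mean is $-(\Psi\tilde\mu)_j$, where $\tilde\mu=\mathbb E\tilde\gamma$. Gaussian concentration gives, up to a negligible term,
$$P(\pm\tilde\gamma_j>0)\le\exp\Big\{-\tfrac12\big(b\pm(\Psi\tilde\mu)_j/\sigma_j\big)_+^2\Big\}.\tag{20}$$
Likewise $\tilde\gamma_j$ is $(s/\sqrt k)$-Lipschitz, so $|\tilde\gamma_j-\tilde\mu_j|\lesssim n^{-1/2}$ w.o.p.

Suppose $(\Psi\tilde\mu)_j\ge0$. Then (20) gives $P(\tilde\gamma_j>0)\le2q<1/2$. Concentration around the mean now forces $(\tilde\gamma_j)_+\lesssim n^{-1/2}$ w.o.p., and thus $\tilde\mu_j\le\mathbb E(\tilde\gamma_j)_+\lesssim q/\sqrt n\lesssim1/p$. The opposite sign is symmetric. Summing over $j$,
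$$k\|\tilde\mu\|_2^2\le\sum_j\tilde\mu_j(\Psi\tilde\mu)_j\lesssim\|\Psi\tilde\mu\|_1/p\le K\|\tilde\mu\|_2/\sqrt p.$$
So $\|\tilde\mu\|_2^2\lesssim1/p\le1/n$. This has two consequences. First, $\|\tilde\gamma\|_\infty\lesssim n^{-1/2}$ w.o.p. Second, all but $\tilde O(1)$ indices satisfy $|(\Psi\tilde\mu)_j|\le\sigma_j/L$, and for these (20) gives $P(\tilde\gamma_j\ne0)\le Cq$.

**Step 4: two resamples.** We use hypercontractivity to show that two optimizers have little overlap, as in Chatterjee (2014). Let $\xi'$ and $\tilde\gamma'$ come from an independent resample $W'$ of the same data. Given $(W,W',\epsilon)$, the vectors $\xi$ and $\xi'$ are jointly Gaussian with cross-covariance $\varrho\Omega$, where
$$\varrho=\frac{\sum_iW_iW_i'\epsilon_i^2}{\|W\epsilon\|_2\|W'\epsilon\|_2}\in[0,1].$$
By Lemma 1(a), $\varrho=\rho+\tilde O(n^{-1/2})$ w.o.p. The fit $\tilde\gamma$ is a fixed function of $\xi$, and $2/(1+\rho)=1+\theta$. For all but $\tilde O(1)$ indices, fact 2 therefore gives
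$$P(\tilde\gamma_j\ne0,\ \tilde\gamma_j'\ne0)\le Cq^{1+\theta}.$$
Writing $\mathbb E_W$ for expectation given the data,
$$\mathbb E\|\mathbb E_W\tilde\gamma\|_2^2=\mathbb E[\tilde\gamma^T\tilde\gamma']\lesssim\frac{1+pq^{1+\theta}}n\lesssim\frac1n+T.$$
Together with (18), (19) and Jensen's inequality, this gives $\mathbb ER(\bar\gamma_\infty)\lesssim T+1/n$. ∎

### Proof of Proposition 1

The bound on the number of non-zero entries follows from (17).

The penalty lies in the intermediate range of the proof of Theorem 1. That argument shows that either $R(\mu)\gtrsim n^{-1/2}$ or $\mathbb E\|\bar\gamma_\infty\|_2^2\gtrsim T$. By (18) and (19), $\|A\mu-\beta\|_2^2\lesssim1/n$, so the first alternative implies $\|\mu\|_2^2\gtrsim n^{-1/2}\ge T$. In both cases, Jensen's inequality gives $\mathbb E\|\bar\gamma_B\|_2^2\gtrsim T$.

Finally, $\|\bar\gamma_B-\gamma_0\|_2^2\ge\|\bar\gamma_B\|_2^2/2-\|\gamma_0\|_2^2$, and $\|\gamma_0\|_2^2\le C/p$ by (1). Since $pT=(p/\sqrt n)^{1-\theta}$ grows at least as a positive power of $n$, the claim follows. ∎
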